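# Optimal Coverage Accuracy of Prediction Sets for Regression under Target Shift

Claude

*Autonomous unpublished manuscript*

## Summary

Outcomes are often recorded in one population and needed in another. For a continuous outcome under target shift, Yi, Tang & Wang (2025) bound the coverage deficit of weighted conformal prediction by the error of an estimated likelihood ratio. Their bound has order $n^{-r/(2r+2\nu+1)}$, where $r$ is the smoothness of the ratio and $\nu$ is the order of smoothing by the law of the covariates given the outcome. We show that coverage need not pay for this inverse problem. We recalibrate a given prediction set so that its two-sided coverage error is at most a product of two approximation errors, plus a negligible term. In their model the error becomes $n^{-(r+\nu)}$, up to a factor that may diverge arbitrarily slowly. With no condition on the law of the covariates given the outcome, it is $n^{-(r+1/4)}$ up to logarithms. At smooth identifiable distributions, the recalibrated set has the same limit as the original set. Lower bounds show that both exponents are optimal among all procedures with this property.

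*Some key words:* Conformal prediction; Coverage accuracy; Double robustness; Minimax lower bound; Target shift.

## 1. Introduction

A hospital may hold complete records for one group of patients and only routine measurements for another. Prediction in the second group, the target $Q$, must then borrow outcomes from the first, the source $P$. When the outcome $Y$ causes the measurements $X$, a natural link is target shift: the law of $X$ given $Y$ is shared, while the law of $Y$ may change.

The likelihood ratio between the two populations is then a function $w_0(y)$ of the outcome. Without target outcomes, it can be recovered only by solving an ill-posed integral equation. Estimators have been proposed by Zhang et al. (2013) and Kim et al. (2024), and Liu & Guo (2026) give finite-sample rates for spectral methods.

Weighted conformal prediction is valid when $w_0$ is known (Tibshirani et al., 2019). With an estimated ratio, it loses at most half the $L^1$ error of the estimate (Lei & Candès, 2021). The closest work to ours is Yi, Tang & Wang (2025), whose method, CPUTS, follows this route for continuous outcomes. Their Theorem 1 is the $L^1$ bound, and their Theorem 2 is a rate for a spline estimator of $w_0$. Together they give

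$$
\text{coverage}\ \ge\ 1-\alpha-O_p\{n^{-r/(2r+2\nu+1)}\}. \tag{1}
$$

The exponent is below $1/2$ and tends to zero as the smoothing order $\nu$ grows. They ask whether a doubly robust guarantee is possible.

Other approaches protect against a collection of ratios. For finitely many labels, Si et al. (2024) and Li, Han & Ma (2026) calibrate against a confidence region. For continuous outcomes, Choi (2026) calibrates against a prespecified family of exponential tilts. Label-conditional calibration avoids the ratio altogether (Podkopaev & Ramdas, 2021), as does its extension to a linear space of ratios (Gibbs et al., 2025; Bairaktari et al., 2025). These last methods equalize coverage across outcome values, which the shortest prediction sets generally do not do. Doubly robust calibration is available under covariate shift (Qiu et al., 2023; Yang et al., 2024), where no inverse problem arises.

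We determine how accurate coverage can be without changing the limiting prediction set. The results are as follows.

| Law of $X$ given $Y$ | Yi, Tang & Wang, one-sided | This paper, two-sided | Optimality |
|---|---|---|---|
| Smoothing of order $\nu>1/2$ | $n^{-r/(2r+2\nu+1)}$, under a singular-value condition | any $\delta_n$ with $n^{r+\nu}\delta_n\to\infty$ | $O(n^{-(r+\nu)})$ is impossible |
| Unrestricted | no rate | $n^{-(r+1/4)}$ times a power of $\log n$ | $O(n^{-(r+1/4)})$ is impossible |

Thus the smoothing that makes $w_0$ hard to estimate makes calibration easier. For Laplace measurement error and $r=2$, the exponent $2/9$ in (1) becomes $4$.

Several ingredients come from earlier work. Representing a function of $Y$ as the conditional mean of a function of $X$ underlies the label-shift estimators of Lee, Ma & Zhao (2025). Fitting symmetrically in the calibration and test points follows full conformal prediction and Gibbs et al. (2025). The product form of the bias of a least-squares projection appears in Donald & Newey (1994) and Cattaneo et al. (2018). Our bounded complex products are the device of Salem & Zygmund (1947). The lower bounds combine random sign perturbations (Ingster & Suslina, 2003; Robins et al., 2009) with a change-of-expectation argument of the kind used by Derumigny & Schmidt-Hieber (2023).

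Section 2 describes the procedure, Section 3 states its properties and the lower bounds, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Proposed Method

### 2.1. Setup and Motivation

Let $X\in\mathbb R^p$ and $Y\in I=[0,1]$. If the source outcome has a wider range than the target outcome, source observations outside $I$ are first discarded. We observe $n_P$ independent pairs from $P$ and, independently, $n_Q$ independent covariates from $Q_X$. Target shift means that $Q(dx,dy)=w_0(y)P(dx,dy)$.

For a new pair $(X,Y)\sim Q$ and $\alpha\in(0,1)$, define the coverage error

$$
\operatorname{err}(\widehat C)=\big|\mathbb P\{Y\in\widehat C(X)\}-(1-\alpha)\big|.
$$

A small error alone means little, since reporting $I$ with probability $1-\alpha$ and the empty set otherwise has error zero. We therefore also require

$$
\mathbb E\,\big|\widehat C(X)\,\triangle\,C^*(X)\big|\to0, \tag{2}
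$$

where $|\cdot|$ is length and $C^*$ is the limit of a base procedure chosen by the user. If that limit is the shortest set with coverage $1-\alpha$, then (2) makes $\widehat C$ asymptotically shortest.

Pair each source observation with a target covariate $X'$ to form a triple $Z=(X,Y,X')$. Let $\psi(x,y)$ be a probability of excluding $y$ at $x$, and let $g(x)$ be bounded. Put

$$
\xi(Z)=\psi(X,Y)-\alpha-g(X)+g(X'),\qquad \rho(y)=\mathbb E\{\xi(Z)\mid Y=y\}.
$$

Both $w_0(Y)g(X)$ and $w_0(Y)g(X')$ have mean $\mathbb E_Qg(X)$. Hence

$$
\mathbb E_Q\psi(X,Y)-\alpha=\mathbb E\{w_0(Y)\xi(Z)\}=\mathbb E\{w_0(Y)\rho(Y)\}. \tag{3}
$$

Subtracting $\rho$ from $\psi$ would therefore give exact coverage, and estimating $\rho$ is an ordinary univariate regression. The role of $g$ is to make $\rho$ small, so that the subtraction leaves a probability and hardly changes the set.

### 2.2. Balanced Calibration on Unlabeled Data

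The letters $j$ and $J$ always denote powers of two. Let $\mathcal I_j$ be the partition of $I$ into $j$ equal intervals. Let $\mathcal F_j$ consist of the functions that are polynomials of degree at most $d$ on each of them, and write $D=d+1$.

**Step 1: Data splitting.** Form four folds of $n=\lfloor\min(n_P,n_Q)/4\rfloor$ triples, called the base, training, screening and calibration folds. Let $\mathcal D_t$ denote the first two. From the base fold construct any prediction set $C_n^0$, for example by CPUTS, and put $\psi_0(x,y)=\mathbb I\{y\notin C_n^0(x)\}$.

**Step 2: Balancing.** Let $M=M_n$ be a power of two with $1/\min(\alpha,1-\alpha)\le M\le\log n$. Put

$$
\tau=1/M,\qquad G=3M,\qquad K=(2M^2)^p.
$$

Divide $[-M,M)^p$ into cubes $A_1,\dots,A_K$ of side $1/M$, and let $A_0$ be its complement. Let $J_0$ be the largest power of two not exceeding $n^{1/2}$.

Consider functions $\psi$ with values in $[\tau,1-\tau]$ that are constant on each $A_k\times B$ with $B\in\mathcal I_{J_0}$. Consider functions $g$ with values in $[-M,M]$ that are constant on each $A_k$. Every such pair has $|\xi|\le G$. On the training fold, choose the pair by solving

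$$
\min_{\psi,g}\ \frac1n\sum_{i=1}^n\int_I|\psi-\psi_0|(X_i',y)\,dy
\quad\text{subject to}\quad
\sum_{i:Y_i\in B}\xi(Z_i)=0\quad(B\in\mathcal I_{J_0}). \tag{4}
$$

This is a linear program, and $(\psi,g)=(\alpha,0)$ is feasible. Ties are broken by least Euclidean norm.

**Step 3: Local correction.** Given the test covariate $x$ and a candidate $y$, replace the pair $(X_n,Y_n)$ in the calibration fold by $(x,y)$. Take a partition of $I$ that depends symmetrically on $Y_1,\dots,Y_n$. Let $H$ be the orthogonal projection in $\mathbb R^n$ onto the piecewise polynomials of degree at most $d$ on this partition, evaluated at the $Y_i$.

With $\boldsymbol\xi=\{\xi(Z_i)\}_{i\le n}$, the fitted value $(H\boldsymbol\xi)_n$ estimates $\rho(y)$. We replace it by a surrogate $F(x,y)\in[-\tau,\tau]$. Two choices are given below.

**Step 4: Prediction set.** With $U$ independent and uniform on $(0,1)$, report

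$$
\widehat C(x)=\{y\in I:\psi(x,y)-F(x,y)\le U\}.
$$

#### 2.2.1. Truncated Correction

Let $J$ be the largest power of two not exceeding $n/(\log n)^7$. Use the partition $\mathcal I_J$, and let $F$ be $(H\boldsymbol\xi)_n$ truncated to $[-\tau,\tau]$.

Two checks are made on the screening fold. For an interval $B$, let

$$
\phi_B(y)=(1,s,\dots,s^d)^\top\,\mathbb I(y\in B),\qquad s=(y-\inf B)/|B|.
$$

Let $N_B$ count the screening outcomes in $B$. With $u=(\log n)^2$, put

$$
\Gamma_B=\sum_i\phi_B(Y_i)\phi_B(Y_i)^\top,\qquad
S_B=\sum_i\phi_B(Y_i)\xi(Z_i),\qquad
\Delta_B=4\{u(N_B+u)\}^{1/2}.
$$

The first check certifies that truncation is unlikely to occur:

$$
D(\|S_B\|_\infty+G\Delta_B)\le\tau\{\lambda_{\min}(\Gamma_B)-D\Delta_B\}\qquad(B\in\mathcal I_J). \tag{5}
$$

The second looks for variation of $\rho$ on finer scales. Define

$$
k(y,y')=\sum_{J\le j\le J^2}(J/j)^{3/4}\,j\sum_{B\in\mathcal I_j}\mathbb I(y,y'\in B),
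\qquad \theta=GKn^{-1/4}(\log n)^2.
$$

The check is

$$
\widehat V=\frac1{n(n-1)}\sum_{i\ne i'}\xi(Z_i)\xi(Z_{i'})k(Y_i,Y_{i'})\le\theta^2. \tag{6}
$$

If either check fails, replace $\psi-F$ by the constant $\alpha$. The resulting set is $\widehat C_1$.

#### 2.2.2. Product Correction

Truncation needs at least logarithmically many points in each interval. The second construction avoids this loss.

Fix an integer $m\ge1$. Let $c_1,\dots,c_m$ solve the Vandermonde system $\sum_{l=1}^mc_ll^s=\mathbb I(s=1)$ for $s=1,\dots,m$. Put

$$
\bar c=\sum_l|c_l|e^{l^2/2},\qquad \kappa=\{\tau/(\bar cG)\}^2,\qquad t=\bar c/\tau.
$$

Call an interval *admissible* if it contains some $Y_i$ and all leverages of the degree-$d$ polynomial fit to its points are at most $\kappa$. Starting from $\mathcal I_{J_0}$, bisect any interval whose two halves are admissible, until none remains. This terminates because each half contains fewer points than its parent.

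Use the final partition in Step 3. If the interval containing $y$ is not admissible, set $F=0$. Otherwise set

$$
F=t^{-1}\sum_{l=1}^mc_l\operatorname{Im}\prod_{i=1}^n\{1+\mathrm i\,l\,t\,H_{ni}\,\xi(Z_i)\}, \tag{7}
$$

where $\mathrm i^2=-1$. Since $\sum_iH_{ni}^2=H_{nn}\le\kappa$ and $t^2G^2\kappa=1$, the $l$th product has modulus at most $e^{l^2/2}$. Thus $|F|\le\tau$ always. No checks are made, and the resulting set is $\widehat C_2$.

## 3. Theoretical Properties

We begin with a finite-sample bound that needs only a moment condition. Rates and lower bounds follow under smoothness conditions.

**Assumption 1.** $Q_Y\ll P_Y$, and $w_0=dQ_Y/dP_Y$ belongs to $L^2(P_Y)$.

Write $\|\cdot\|_P$ for the norm of $L^2(P_Y)$, and let $\omega_j(f)=\inf_{h\in\mathcal F_j}\|f-h\|_P$.

**Theorem 1.** *Under Assumption 1, almost surely,*

$$
\big|\mathbb P\{Y\in\widehat C_1(X)\mid\mathcal D_t\}-(1-\alpha)\big|
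\le\omega_J(w_0)\,\omega_J(\rho)+2DG\|w_0\|_P\,(Je^{-u})^{1/2}.
$$

*This holds for every $n\ge2$ and all positive values of $J,u,\theta,\tau,G$. It also holds for any pair $(\psi,g)$ computed from $\mathcal D_t$ with $\tau\le\psi\le1-\tau$, $g$ bounded and $|\xi|\le G$.*

With the stated tuning, the last term is smaller than every power of $n^{-1}$. The first term gives a form of the double robustness asked for by Yi, Tang & Wang. It is small if either $w_0$ or $\rho$ is well approximated, and $\rho$ depends on $P$ only through the law of $X$ given $Y$. For any spline estimate $\widehat w\in\mathcal F_J$ we have $\omega_J(w_0)\le\|\widehat w-w_0\|_P$, but no such estimate has to be accurate.

**Assumption 2 (Weight smoothness).** $\|w_0\|_{W^{r,2}(I)}\le L$, where $1/2<r\le d+1$.

**Assumption 3 (Outcome density).** $P_Y$ has a density with $L^{-1}\le p_Y\le L$ on $I$.

**Assumption 4 (Operator smoothing).** The operator $\mathcal Rz(y)=\mathbb E_P\{z(X)\mid Y=y\}$ satisfies $\|\mathcal Rz\|_{W^{\nu,2}(I)}\le L\|z\|_{L^2(\mathbb R^p)}$, where $1/2<\nu\le d+1$.

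Let $\mathcal M_r(L)$ be the class of target-shift pairs $(P,Q)$ satisfying Assumptions 2 and 3. Let $\mathcal M_{r,\nu}(L)$ be the subclass that also satisfies Assumption 4. All three conditions are among those used for (1). We omit the singular-value condition, the bound on the joint density, and the positivity of $w_0$.

**Theorem 2.** *The following bounds hold for all large $n$ and every base procedure. The constant $C$ depends only on $r,\nu,L,d,m,p$.*

*(a) Let $\beta=\min(\nu-1/2,1/2)$ and $m\ge3(r+\nu)/\beta$. Then*

$$
\sup_{\mathcal M_{r,\nu}(L)}\operatorname{err}(\widehat C_2)\le C\,M^{1+2p+4(r+\nu)}\,n^{-(r+\nu)}.
$$

*(b) The set $\widehat C_1$, which uses none of $r,\nu,L$, satisfies both*

$$
\sup_{\mathcal M_{r,\nu}(L)}\operatorname{err}(\widehat C_1)\le(\log n)^Cn^{-(r+\nu)},
\qquad
\sup_{\mathcal M_r(L)}\operatorname{err}(\widehat C_1)\le(\log n)^Cn^{-(r+1/4)}.
$$

If $\delta_n\le\alpha$ is one of these bounds, we may report $I$ instead of the set with independent probability $\delta_n/\alpha$. Miscoverage is then at most $(1-\delta_n/\alpha)(\alpha+\delta_n)\le\alpha$ throughout the class. This removes the deficit in (1) entirely and does not affect (2).

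Two further conditions give (2). Neither is used for coverage. Under Assumption 4 we take the continuous version of $\mathcal Rz$.

**Assumption 5 (Identifiability).** If probability measures $\mu_1,\mu_2$ on $I$ satisfy $\int\mathcal Rz\,d\mu_1=\int\mathcal Rz\,d\mu_2$ for all $z\in L^2(\mathbb R^p)$, then $\mu_1=\mu_2$.

**Assumption 6 (Stable base set).** The sets $C_n^0$ satisfy (2) for a fixed $C^*$ with $Q\{Y\in C^*(X)\}=1-\alpha$.

Assumption 5 says that the target covariate law determines the target outcome law. It is a qualitative counterpart of the singular-value condition, although we do not claim that it follows from that condition. It holds whenever $X=Y+\varepsilon$ with independent noise. Indeed, the characteristic function of $\varepsilon$ is nonzero near the origin, and that of $Y$ is entire. This includes Gaussian noise, for which no polynomial singular-value bound holds.

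**Theorem 3.** *Under Assumptions 2–6, if $M_n\to\infty$, then both $\widehat C_1$ and $\widehat C_2$ satisfy (2). The checks (5) and (6) pass with probability tending to one.*

We next show that Theorem 2 cannot be improved by any procedure that satisfies (2) at even one regular pair. Write $\psi^*(x,y)=\mathbb I\{y\notin C^*(x)\}$.

**Assumption 7 (Regular pair).** The pair $(P,Q)$ belongs to $\mathcal M_{r,\nu}(L_0)$ for some $L_0<L$, and $w_0\ge c_0>0$. The source has a density with $\iint p(x,y)^2/p_X(x)\,dx\,dy<\infty$. There are a bounded Borel set $A$ and an open interval $I'\subset I$ such that, on $A\times I'$, we have $p(x\mid y)\ge c_0$ and $\psi^*$ is not almost everywhere of the form $f_1(x)+f_2(y)$.

An indicator has the excluded form only if it depends on a single argument. In the Gaussian and Laplace additive models, the integral is finite, and the last requirement holds whenever $\psi^*$ depends on both $x$ and $y$.

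**Theorem 4.** *Let $n_P\asymp n_Q$. Let $\widehat C$ be any sequence of possibly randomized prediction sets based on the two samples. If (2) holds at one pair satisfying Assumption 7, then*

$$
n^{r+\nu}\sup_{\mathcal M_{r,\nu}(L)}\operatorname{err}(\widehat C)\to\infty,
\qquad
n^{r+1/4}\sup_{\mathcal M_r(L)}\operatorname{err}(\widehat C)\to\infty.
$$

The first conclusion persists if the class is restricted by the remaining conditions of Yi, Tang & Wang, provided the given pair satisfies them with slack in the constants. The alternatives in the proof change the joint density by $O(n^{-\nu})$, uniformly and in $L^2$, and change $w_0$ uniformly by $o(1)$. This is of smaller order than their singular-value bound.

Since $M_n$ may diverge arbitrarily slowly, Theorems 2(a), 3 and 4 give an exact threshold.

**Corollary 1.** *Let $n_P\asymp n_Q$, and fix a pair satisfying Assumptions 5–7. There are prediction sets that satisfy (2) at this pair and have coverage error $O(\delta_n)$ uniformly over $\mathcal M_{r,\nu}(L)$ if and only if $n^{r+\nu}\delta_n\to\infty$.*

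## 4. Conclusion

Under target shift, the optimal exponent for coverage accuracy is $r+\nu$ in the smoothing model, and $r+1/4$ when the law of the covariates given the outcome is unrestricted. In particular, with a continuous outcome, coverage exactly equal to $1-\alpha$ throughout either class is incompatible with (2) at a regular pair.

The results have limits. The sets are randomized and need not be intervals, and coverage is averaged over the screening and calibration folds. The tuning is designed for large samples, and we have not studied numerical performance. Theorem 3 gives no rate of convergence. We do not know whether the logarithmic factor can be removed over $\mathcal M_r(L)$.

## Supplementary Material

### S1. Preliminary Lemmas

We write $\lesssim$ for inequality up to a constant, and $c,C$ for positive constants that may change between lines. A quantity is *negligible* if it is $O(n^{-s})$ for every $s$, uniformly over the class considered.

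The norm $\|\cdot\|_2$ refers to Lebesgue measure. Under Assumption 3 it is equivalent on $I$ to $\|\cdot\|_P$. The operator $\Pi_j$ takes Lebesgue averages over the intervals of $\mathcal I_j$. For a function $f$ on $I$, write $\boldsymbol f=\{f(Y_i)\}_{i\le n}$.

We use two standard facts. First, for every degree $d\ge0$ and $0<s\le d+1$,

$$
\inf_{h\in\mathcal F_j}\|f-h\|_2\lesssim j^{-s}\|f\|_{W^{s,2}} \tag{S1}
$$

(Dupont & Scott, 1980). Second, for $s>1/2$, the space $W^{s,2}(I)$ embeds in the Hölder space of exponent $\min(s-1/2,1/2)$. In particular, $w_0$ is bounded under Assumption 2.

In Lemma S1 and its applications, $\mathbb E$ is conditional on $\mathcal D_t$ and treats all $n$ calibration triples as independent draws from $P\otimes Q_X$. For $\widehat C_1$, let $\mathcal A$ be the event that both checks pass. For $\widehat C_2$, let it be the sure event.

**Lemma S1.** *Under Assumption 1,*

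$$
\mathbb P\{Y\notin\widehat C(X)\mid\mathcal D_t\}-\alpha
=\mathbb P(\mathcal A\mid\mathcal D_t)\,\mathcal B
+\mathbb E\big[\mathbb I_{\mathcal A}\,w_0(Y_n)\{(H\boldsymbol\xi)_n-F\}\big], \tag{S2}
$$

*where $\mathcal B=n^{-1}\mathbb E\{\boldsymbol w_0^\top(\mathbf I-H)\boldsymbol\rho\}$. Moreover, $|\mathcal B|\le\Omega(w_0)\Omega(\rho)$, where $\Omega(f)^2=n^{-1}\mathbb E\|(\mathbf I-H)\boldsymbol f\|^2$.*

*Proof.* When the true test pair is inserted, the calibration fold has density $w_0(Y_n)$ with respect to $(P\otimes Q_X)^n$. Off $\mathcal A$, miscoverage equals $\alpha$. Since $\mathcal A$ is independent of the calibration fold, (3) shows that the left side of (S2) is $\mathbb E[\mathbb I_{\mathcal A}w_0(Y_n)\{\xi(Z_n)-F\}]$.

Add and subtract $(H\boldsymbol\xi)_n$. Conditioning on the outcomes and then using exchangeability gives

$$
\mathbb E[w_0(Y_n)\{(\mathbf I-H)\boldsymbol\xi\}_n]
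=\mathbb E[w_0(Y_n)\{(\mathbf I-H)\boldsymbol\rho\}_n]=\mathcal B.
$$

The final claim follows from the Cauchy–Schwarz inequality, because $\mathbf I-H$ is an orthogonal projection. ∎

**Lemma S2.** *Under Assumption 3, compute $\Gamma_B$ and $N_B$ from $n-1$ or $n$ independent source outcomes. With probability at least $1-Ce^{-cn|B|}$,*

$$
cn|B|\le\lambda_{\min}(\Gamma_B)\le N_B\le Cn|B|.
$$

*Proof.* The matrix $\mathbb E\{\phi_B(Y)\phi_B(Y)^\top\}$ dominates $|B|/L$ times the Hilbert matrix of order $D$, which is positive definite. Each entry of $\phi_B\phi_B^\top$ lies in $[0,1]$ and has mean and variance at most $L|B|$. Apply Bernstein's inequality to the $D^2$ entries, with deviation a small multiple of $n|B|$. The middle inequality holds because $N_B$ is a diagonal entry of $\Gamma_B$. ∎

**Lemma S3.** *Under Assumptions 3 and 4, the solution of (4) satisfies $\omega_j(\rho)\lesssim GKj^{-\nu}$ for every $j\ge J_0$. Outside an event of negligible probability,*

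$$
\|\rho\|_2\lesssim GKn^{-1/4}\log n,\qquad
\|\rho\|_\infty\lesssim GKn^{-\beta/2}\log n. \tag{S3}
$$

*Proof.* For $1\le k\le K$, put $\pi_k=\mathcal R\mathbb I_{A_k}$, so that $\|\pi_k\|_{W^{\nu,2}}\le L$. On each $B\in\mathcal I_{J_0}$, the function $\rho$ is a constant plus $\sum_{k=1}^Kb_{Bk}\pi_k$, with $|b_{Bk}|\le G$. Approximating each $\pi_k$ by (S1) proves the first claim.

Let a bar denote the $P_Y$-average over each interval of $\mathcal I_{J_0}$. Then $|\rho-\bar\rho|\le G\sum_k|\pi_k-\bar\pi_k|$. By (S1) with degree zero and by the Hölder embedding,

$$
\|\rho-\bar\rho\|_2\lesssim GKJ_0^{-1/2},\qquad
\|\rho-\bar\rho\|_\infty\lesssim GKJ_0^{-\beta}.
$$

By Lemma S2, each $B\in\mathcal I_{J_0}$ contains at least $cn^{1/2}$ training outcomes, except with negligible probability. Condition on which interval contains each outcome. Among the triples with $Y_i\in B$, consider the frequencies of $X_i\in A_k$ and of $X_i'\in A_k$. By Hoeffding's inequality and a union bound, all these frequencies are within $n^{-1/4}\log n$ of their means, except with negligible probability. The constraint in (4) then gives $\|\bar\rho\|_\infty\le2GKn^{-1/4}\log n$. Since $J_0\asymp n^{1/2}$ and $\beta\le1/2$, (S3) follows. ∎

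**Lemma S4.** *Under Assumption 3, put $\mu=\rho\,p_Y$. Given $\mathcal D_t$, the statistic $\widehat V$ has mean*

$$
V=\sum_{J\le j\le J^2}(J/j)^{3/4}\|\Pi_j\mu\|_2^2\lesssim\|\rho\|_2^2
$$

*and variance at most $CG^4/n$.*

*Proof.* The function $k$ is the kernel of $\mathcal K=\sum_j(J/j)^{3/4}\Pi_j$, which gives the mean. The operator norm of $\mathcal K$ is bounded. Its Hilbert–Schmidt norm is at most $\sum_j(J/j)^{3/4}j^{1/2}\lesssim J^{1/2}$. The variance formula for a second-order U-statistic now gives

$$
\operatorname{var}(\widehat V\mid\mathcal D_t)\lesssim G^2\|\mathcal K\mu\|_2^2/n+G^4J/n^2\lesssim G^4/n.\qquad∎
$$

### S2. Proof of Theorem 1

For the fixed partition $\mathcal I_J$, we have $\|(\mathbf I-H)\boldsymbol f\|\le\|\boldsymbol f-\boldsymbol h\|$ for every $h\in\mathcal F_J$. Thus $\Omega(f)\le\omega_J(f)$, and it remains to bound the last term of (S2).

Mark quantities from the calibration fold by a tilde. Fix $B$ and a function $f$ with $|f(Z)|\le\mathbb I(Y\in B)$. The differences $f(\widetilde Z_i)-f(Z_i)$ between calibration and screening triples are independent and symmetric. Their squares sum to at most $2(N_B+\widetilde N_B)$. Conditioning on their absolute values and applying Hoeffding's inequality gives

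$$
\Big|\sum_i\{f(\widetilde Z_i)-f(Z_i)\}\Big|\le2\{u(N_B+\widetilde N_B)\}^{1/2} \tag{S4}
$$

with probability at least $1-2e^{-u}$.

Apply this to every entry of $\phi_B\phi_B^\top$ and of $\phi_B\xi/G$, for all $B\in\mathcal I_J$. For the entry $f=\mathbb I(Y\in B)$, (S4) gives

$$
\widetilde N_B-N_B\le(N_B+\widetilde N_B)/2+2u.
$$

Hence $N_B+\widetilde N_B\le4(N_B+u)$, and the right side of (S4) is at most $\Delta_B$.

Let $\mathcal E$ be the event that, for every $B$, the entries of $\widetilde\Gamma_B-\Gamma_B$ and of $(\widetilde S_B-S_B)/G$ are at most $\Delta_B$ in absolute value. We have shown that $\mathbb P(\mathcal E^c)\le4D^2Je^{-u}$. On $\mathcal A\cap\mathcal E$, condition (5) makes each $\widetilde\Gamma_B$ invertible. For the interval $B$ containing $Y_n$,

$$
|(H\boldsymbol\xi)_n|=|\phi_B(Y_n)^\top\widetilde\Gamma_B^{-1}\widetilde S_B|
\le\frac{D(\|S_B\|_\infty+G\Delta_B)}{\lambda_{\min}(\Gamma_B)-D\Delta_B}\le\tau,
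$$

so no truncation occurs.

In all cases, $|(H\boldsymbol\xi)_n-F|\le|(H\boldsymbol\xi)_n|$. Since $\mathcal E$ is symmetric in the calibration triples,

$$
\mathbb E\{\mathbb I_{\mathcal E^c}(H\boldsymbol\xi)_n^2\}
=n^{-1}\mathbb E(\mathbb I_{\mathcal E^c}\|H\boldsymbol\xi\|^2)\le G^2\,\mathbb P(\mathcal E^c).
$$

By the Cauchy–Schwarz inequality, the last term of (S2) is at most $2DG\|w_0\|_P(Je^{-u})^{1/2}$ in absolute value. ∎

### S3. Proof of Theorem 2

*Part (a): the projection term.* Let $J_\kappa$ be the largest power of two not exceeding $c'n\kappa$, for a small constant $c'$. Since $\kappa\asymp M^{-4}$, we have $J_0\le J\le J_\kappa\le n$ for large $n$.

Suppose $|B|\ge1/J_\kappa$ and the conclusion of Lemma S2 holds on $B$ for some $n-1$ of the outcomes. All leverages in $B$ are then at most $D/(cn|B|)\le\kappa$, wherever the remaining outcome lies. So $B$ is admissible.

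An interval of length $1/j$ belongs to the final partition only if one of its halves is not admissible. For $J_0\le j<J_\kappa$, conditionally on $Y_i$, the final interval containing $Y_i$ therefore has length $1/j$ with probability at most $Ce^{-cn/j}$.

On final intervals of such a length, approximate $f$ by its best approximation from $\mathcal F_j$. On shorter intervals, use its best approximation from $\mathcal F_{J_\kappa}$. This gives

$$
\Omega(f)^2\le\omega_{J_\kappa}(f)^2+C\sum_{J_0\le j<J_\kappa}e^{-cn/j}\omega_j(f)^2.
$$

The series $\sum_{l\ge1}\exp(-c2^l)2^{2sl}$ converges for every $s$. Hence (S1) and Lemma S3 yield

$$
|\mathcal B|\lesssim GKJ_\kappa^{-(r+\nu)}\lesssim M^{1+2p+4(r+\nu)}n^{-(r+\nu)}.
$$

*Part (a): the remainder.* We may assume (S3). By Lemma S2, the following hold except with negligible probability:

- every dyadic interval of length between $1/J$ and $1/J_0$ is admissible;
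- every interval of $\mathcal I_J$ contains at most $C(\log n)^7$ outcomes.

This event depends only on the outcomes. Its complement contributes negligibly to (S2), because $|(H\boldsymbol\xi)_n|\le Gn^{1/2}$.

On the event, every final interval is admissible and lies within an interval of $\mathcal I_J$. The last row of $H$ thus has at most $C(\log n)^7$ nonzero entries, and its squared norm is at most $\kappa$. Put $z_i=tH_{ni}\rho(Y_i)$. For large $n$,

$$
\sum_i|z_i|\le C(\log n)^{7/2}\|\rho\|_\infty/G\le n^{-\beta/3}.
$$

Given the outcomes, the factors in each product in (7) are independent. Let $e_s$ be the elementary symmetric polynomial of degree $s$ in the $z_i$. Then

$$
\mathbb E(F\mid Y_1,\dots,Y_n)=t^{-1}\sum_{s\ge1}\operatorname{Im}(\mathrm i^s)\,e_s\sum_{l=1}^mc_ll^s.
$$

The term $s=1$ equals $(H\boldsymbol\rho)_n$, and the terms $2\le s\le m$ vanish. Since $|e_s|\le(\sum_i|z_i|)^s/s!$, the remaining terms total $O(n^{-\beta(m+1)/3})$. The last term of (S2) is therefore $O(n^{-(r+\nu)})$, which proves (a).

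*Part (b).* The first bound follows from Theorem 1, (S1) and Lemma S3. For the second, Section S2 shows that the last term of (S2) is negligible. We bound $\mathcal B$ in terms of $V$.

Let $f_j$ be the Lebesgue projection of $w_0$ onto $\mathcal F_j$, and put $e=w_0-f_J$. The Poincaré inequality and equivalence of norms on polynomials give

$$
\|f-\Pi_jf\|_2\lesssim\min(1,j'/j)\|f\|_2\le(j'/j)^{1/2}\|f\|_2\qquad(f\in\mathcal F_{j'}). \tag{S5}
$$

Write $e=\sum_{j'\ge J}(f_{2j'}-f_{j'})$. By (S1), (S5) and $r>1/2$,

$$
\|e\|_2\lesssim J^{-r},\qquad\|e-\Pi_je\|_2\lesssim J^{-r}(J/j)^{1/2}\quad(j\ge J). \tag{S6}
$$

Fix $Y_1,\dots,Y_{n-1}$, and let $v(y)$ be the value of $\{(\mathbf I-H)\boldsymbol w_0\}_n$ when $Y_n=y$. Exchangeability and symmetry of $H$ give $\mathcal B=\mathbb E\int v\mu\,dy$.

Compute the matrices $\Gamma_B$ from these $n-1$ outcomes. By Lemma S2 and the bound $|v|\lesssim n^{1/2}$, we may restrict to the event that $\lambda_{\min}(\Gamma_B)\ge cn/J$ for all $B\in\mathcal I_J$. Let $\widehat e\in\mathcal F_J$ be the least-squares fit to $e(Y_1),\dots,e(Y_{n-1})$. On this event,

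$$
\|\widehat e\|_2^2\lesssim n^{-1}\sum_{i<n}\widehat e(Y_i)^2\le n^{-1}\sum_{i<n}e(Y_i)^2,
$$

and the right side has mean $O(J^{-2r})$. The Sherman–Morrison formula gives

$$
v(y)=\frac{e(y)-\widehat e(y)}{1+\phi_B(y)^\top\Gamma_B^{-1}\phi_B(y)}\qquad(y\in B).
$$

The reciprocal of the denominator is bounded by one and is $CJ$-Lipschitz on each $B$. With $R=J^{-r}+\|\widehat e\|_2$, (S5) and (S6) imply

$$
\|v\|_2\lesssim R,\qquad\|v-\Pi_jv\|_2\lesssim R(J/j)^{1/2}\quad(j\ge J).
$$

Expand $v=\Pi_Jv+\sum_{J\le j<J^2}(\Pi_{2j}-\Pi_j)v+(v-\Pi_{J^2}v)$. Then

$$
\Big|\int v\mu\Big|\lesssim R\Big\{\sum_{J\le j\le J^2}(J/j)^{1/2}\|\Pi_j\mu\|_2+GJ^{-1/2}\Big\}\lesssim R(V^{1/2}+\theta).
$$

The last step uses the Cauchy–Schwarz inequality and $\sum_{j\ge J}(J/j)^{1/4}\lesssim1$. Taking expectations shows that $|\mathcal B|\lesssim J^{-r}(V^{1/2}+\theta)$.

If $V\ge2\theta^2$, Lemma S4 and Chebyshev's inequality give

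$$
\mathbb P(\mathcal A\mid\mathcal D_t)\lesssim G^4/(nV^2)\le\theta^4/V^2.
$$

Thus $\mathbb P(\mathcal A\mid\mathcal D_t)V^{1/2}\lesssim\theta$, whatever the value of $V$. By (S2), the coverage error is $O(J^{-r}\theta)$, which is the second bound. ∎

### S4. Proof of Theorem 3

*The checks pass.* By Lemma S2, with probability tending to one, all $B\in\mathcal I_J$ have $\lambda_{\min}(\Gamma_B)\asymp N_B\asymp(\log n)^7$. By Hoeffding's inequality given the outcomes, they also all satisfy

$$
\|S_B\|_\infty\le N_B\|\rho\|_\infty+G(2uN_B)^{1/2}
$$

with probability tending to one. By (S3), the left side of (5) is then $O\{(\log n)^{11/2}\}$, while the right side is at least $c(\log n)^6$.

By (S3) and Lemma S4, the conditional mean and standard deviation of $\widehat V$ are $o(\theta^2)$. So (6) also holds with probability tending to one.

*Reduction to feasibility.* Write $\|f\|_*=\mathbb E_{Q_X}\int_I|f(X,y)|\,dy$. On $\mathcal A$, averaging over $U$ and $X$ bounds the length of the symmetric difference in (2) by $\|\psi-\psi^*\|_*+\tau$. It suffices to show that $\|\psi-\psi^*\|_*\to0$ in probability.

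By Assumption 6, replacing $\psi_0$ by $\psi^*$ changes the objective in (4) by $o_p(1)$, uniformly in $\psi$. Moreover,

$$
|\psi-\psi^*|=\psi^*+\psi(1-2\psi^*).
$$

For each $y$, the modified empirical integrand is therefore a combination of $K+2$ fixed sample means, with coefficients in $[0,1]$. Each sample mean has standard deviation at most $n^{-1/2}$. Hence the objective equals $\|\psi-\psi^*\|_*+o_p(1)$ uniformly in $\psi$. It remains to exhibit, with probability tending to one, feasible pairs for which this distance is arbitrarily small.

*A density property.* Call a function a *step function* if it is a constant plus a finite linear combination of indicators of bounded dyadic boxes. We claim that the functions $\mathcal Rg$, with $g$ a step function, are dense in $C(I)$.

Suppose a finite signed measure annihilates all of them. It has total mass zero, since constants are included. It also annihilates $\mathcal Rz$ for all $z\in L^2$, since $\mathcal R:L^2\to C(I)$ is continuous. If it were nonzero, its normalized positive and negative parts would contradict Assumption 5. The claim follows from the Hahn–Banach and Riesz representation theorems.

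*Construction of a feasible pair.* Fix $\eta\in(0,1)$ and put

$$
\psi_1=(1-\eta)\psi^*+\eta\alpha,\qquad \gamma=\eta\min(\alpha,1-\alpha)/2.
$$

Then $\psi_1$ takes values in $[2\gamma,1-2\gamma]$, and $\mathbb E_Q\psi_1=\alpha$. Let $e_1(y)=\mathbb E\{\psi_1(X,Y)\mid Y=y\}$.

Fix $\zeta>0$. Choose a step function $\psi_2$, with values in $[2\gamma,1-2\gamma]$, that is within $\zeta$ of $\psi_1$ in both $\|\cdot\|_*$ and $L^1(P)$. Choose a continuous function, with values in the same interval, that is within $\zeta$ of $e_1$ in $L^1(P_Y)$. Finally, choose a step function $g$ such that $\mathcal Rg$ is uniformly within $\zeta$ of this continuous function. Since $w_0$ is bounded,

$$
|\mathbb E_Qg-\alpha|=|\mathbb E_Q(\mathcal Rg-e_1)(Y)|\le C\zeta.
$$

For $B\in\mathcal I_{J_0}$, let $a_B$ be the average of $\alpha+g(X_i)-g(X_i')$ over the training triples with $Y_i\in B$. Let $e_B$ be the corresponding average of $\psi_2(X_i,Y_i)$. As in Lemma S3, all these averages are within $\zeta$ of their means given $Y\in B$, with probability tending to one. If $\zeta$ is small relative to $\gamma$, it follows that

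$$
a_B\in[\gamma,1-\gamma],\qquad e_B\in[2\gamma,1-2\gamma],\qquad J_0^{-1}\sum_B|a_B-e_B|\le C\zeta.
$$

Set $b_B=1-\gamma$ if $a_B\ge e_B$, and $b_B=\gamma$ otherwise. Then $\lambda_B=(a_B-e_B)/(b_B-e_B)$ lies in $[0,1]$ and is at most $|a_B-e_B|/\gamma$. For $y\in B$, define

$$
\psi_3=(1-\lambda_B)\psi_2+\lambda_Bb_B.
$$

Its training average on $B$ is $a_B$, and its values lie in $[\gamma,1-\gamma]$. Since $M_n\to\infty$, the pair $(\psi_3,g)$ is feasible in (4) for large $n$. Finally,

$$
\|\psi_3-\psi^*\|_*\le\eta+\zeta+C\zeta/\gamma.
$$

Let $\zeta\to0$ and then $\eta\to0$. ∎

### S5. Proof of Theorem 4

Take $s=\nu$ for the first claim and $s=1/4$ for the second. Let $\delta_n$ be the worst-case error over the corresponding class.

*Step 1: a direction of perturbation.* There are dyadic intervals $I_1,I_2\subset I'$ of equal length such that, with $v=\mathbb I_{I_1}-\mathbb I_{I_2}$, the function $x\mapsto\int\psi^*(x,y)v(y)\,dy$ is not almost everywhere constant on $A$.

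To see this, suppose otherwise. For almost every $x\in A$, the function $\psi^*(x,\cdot)-|A|^{-1}\int_A\psi^*(x',\cdot)\,dx'$ would have equal averages on all dyadic subintervals of $I'$ of a given length. By Lebesgue differentiation it would be constant, contrary to Assumption 7.

Let $h$ be the nonconstant function just found, centered to have integral zero on $A$ and set to zero off $A$. Then $h$ is bounded, and

$$
\int h=\int v=0,\qquad\iint\psi^*hv=\|h\|_2^2>0.
$$

*Step 2: the alternatives.* Fix $\epsilon\in(0,1)$. In this proof, $J$ is the power of two with $\epsilon n\le J<2\epsilon n$, and $B_1,\dots,B_J$ are the intervals of $\mathcal I_J$. For large $n$, the function $v$ is constant on each $B_k$.

Fix a three-dimensional subspace of $C_c^\infty(0,1)$. By rescaling a suitable element of it to $B_k$, choose $\varphi_k$ with

$$
\int\varphi_kp_Y=\int\varphi_kw_0p_Y=0,\qquad\int\varphi_k^2p_Y=1/J. \tag{S7}
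$$

Assumption 3 and equivalence of norms show that the elements used are bounded in each $C^l$ norm, uniformly in $k$ and $J$.

For $\sigma\in\{-1,1\}^J$, let $\varphi_\sigma=\sum_k\sigma_k\varphi_k$. Disjointness of the supports gives the following bounds for integer orders, and interpolation gives them for other orders:

$$
\|\varphi_\sigma\|_\infty\le C_0,\qquad
\|\varphi_\sigma\|_{W^{r,2}}\le C_0J^r,\qquad
\|v\varphi_\sigma\|_{W^{\nu,2}}\le C_0J^\nu.
$$

Here $C_0$ does not depend on $\epsilon$. Choose $c_*>0$ with $c_*C_0\max(1,\|h\|_2)\le L-L_0$. Put $a=c_*J^{-s}$ and $b=c_*J^{-r}$, and define

$$
p_\sigma(x\mid y)=p(x\mid y)+a\,h(x)v(y)\varphi_\sigma(y),\qquad w_\sigma=w_0+b\varphi_\sigma.
$$

Let $P_\sigma$ have this conditional density and outcome density $p_Y$. For large $n$, both functions are nonnegative and correctly normalized. The source $P_\sigma$, combined with either weight $w_\sigma$ or $w_{-\sigma}$, belongs to $\mathcal M_r(L)$. When $s=\nu$, it belongs to $\mathcal M_{r,\nu}(L)$.

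By (S7) and $\int v=0$, the target covariate density under the weight $w_{\pm\sigma}$ is

$$
q_X(x)\pm b\int p(x,y)\varphi_\sigma(y)\,dy, \tag{S8}
$$

which does not involve $a$.

*Step 3: a signed average of miscoverages.* From now on, implied constants may depend on $\epsilon$ and on the given pair. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ under the law in which the two samples come from $(P,Q)$ and the test pair $(X,Y)$ comes from $P$.

Let $\widehat\psi$ be the probability, over the procedure's randomization, that $Y$ is excluded. Since $w_0\ge c_0$, the law $P$ is absolutely continuous with respect to $Q_X\otimes dy$. Hence (2) implies $\|\widehat\psi-\psi^*\|\to0$.

Let $\Lambda^P_\sigma$ be the likelihood ratio of the source sample under $P_\sigma$. Let $\Lambda^Q_{\pm\sigma}$ be that of the target sample under (S8). Write $dP_\sigma/dP=1+u_\sigma$, so that $\|u_\sigma\|_\infty\lesssim a$. With $\mathbb E_\sigma$ denoting the uniform average over signs, define

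$$
W_\sigma=\tfrac12\{w_\sigma(Y)\Lambda^Q_\sigma-w_{-\sigma}(Y)\Lambda^Q_{-\sigma}\},\qquad
\Xi=\mathbb E_\sigma[\Lambda^P_\sigma W_\sigma\{1+u_\sigma(X,Y)\}].
$$

Then $\langle\widehat\psi,\Xi\rangle$ is an average of half-differences of miscoverage probabilities, each within $\delta_n$ of $\alpha$. Therefore

$$
\delta_n\ge\langle\psi^*,\Xi\rangle-\|\widehat\psi-\psi^*\|\,\|\Xi\|. \tag{S9}
$$

Put $f(y)=\int\psi^*(x,y)h(x)\,dx$. Integrating out the two samples and averaging over signs gives

$$
\langle\psi^*,\Xi\rangle=ab\int fv\sum_k\varphi_k^2\,p_Y=ab\{\|h\|_2^2+o(1)\}. \tag{S10}
$$

For the last equality, replace $f$ by $\Pi_Jf$. This changes the integral by $O(\|f-\Pi_Jf\|_1)=o(1)$, and by (S7) the new integral equals $\int fv$.

It remains to prove that $\|\Xi\|\lesssim ab$.

*Step 4: the target factor.* Let $\chi_\sigma^2$ be the chi-squared divergence of (S8) from $q_X$. Since $q_X\ge c_0p_X$, we have $\chi_\sigma^2\lesssim b^2=o(1/n)$. Averaging over signs and applying the Cauchy–Schwarz inequality on each $B_k$ gives the stronger bound

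$$
\mathbb E_\sigma\chi_\sigma^2
=b^2\sum_k\int\frac{\{\int p(x,y)\varphi_k(y)\,dy\}^2}{q_X(x)}\,dx
\lesssim\frac{b^2}J\iint\frac{p(x,y)^2}{p_X(x)}\,dx\,dy\lesssim\frac{b^2}n.
$$

Now $\|\Lambda^Q_\sigma-1\|^2=(1+\chi_\sigma^2)^{n_Q}-1\lesssim n\chi_\sigma^2$. Since

$$
2W_\sigma=w_0(Y)(\Lambda^Q_\sigma-\Lambda^Q_{-\sigma})+b\varphi_\sigma(Y)(\Lambda^Q_\sigma+\Lambda^Q_{-\sigma}),
$$

we obtain

$$
\mathbb E_\sigma\|W_\sigma\|^2\lesssim b^2,\qquad\mathbb E_\sigma W_\sigma=0. \tag{S11}
$$

*Step 5: the source factor.* The $\varphi_k$ have disjoint supports, so

$$
\langle\Lambda^P_\sigma,\Lambda^P_{\sigma'}\rangle=\Big(1+\sum_k\gamma_k\sigma_k\sigma_k'\Big)^{n_P},\qquad0\le\gamma_k\lesssim a^2/J.
$$

For large $n$ we have $\sum_k\gamma_k<1$ and $n_P\gamma_k\lesssim a^2$. Because $s\ge1/4$, we also have $n_P^2\sum_k\gamma_k^2\lesssim na^4\lesssim1$.

Expand $\Lambda^P_\sigma=\sum_S\sigma_S\Lambda_S$ over subsets $S$ of $\{1,\dots,J\}$, where $\sigma_S=\prod_{k\in S}\sigma_k$. The inner product above depends only on the products $\sigma_k\sigma_k'$. It follows that the $\Lambda_S$ are mutually orthogonal, with

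$$
\|\Lambda_S\|^2=\mathbb E_\sigma\Big\{\sigma_S\Big(1+\sum_k\gamma_k\sigma_k\Big)^{n_P}\Big\}.
$$

In particular, $\|\Lambda_\emptyset\|^2\le\exp(n_P^2\sum_k\gamma_k^2/2)\lesssim1$. If $k\in S$, average first over $\sigma_k$ and use the mean value theorem. This gives

$$
\|\Lambda_S\|^2\le n_P\gamma_k\exp\Big(n_P\gamma_k+\tfrac12n_P^2\sum_l\gamma_l^2\Big)\lesssim a^2.
$$

For any family $T_\sigma=\sum_S\sigma_ST_S$ independent of the source sample, orthogonality and Parseval's identity now give

$$
\|\mathbb E_\sigma(\Lambda^P_\sigma T_\sigma)\|^2=\sum_S\|\Lambda_S\|^2\|T_S\|^2
\lesssim\|\mathbb E_\sigma T_\sigma\|^2+a^2\,\mathbb E_\sigma\|T_\sigma\|^2.
$$

Take $T_\sigma=W_\sigma(1+u_\sigma)$. By (S11),

$$
\mathbb E_\sigma\|T_\sigma\|^2\lesssim b^2,\qquad
\|\mathbb E_\sigma T_\sigma\|=\|\mathbb E_\sigma(W_\sigma u_\sigma)\|\lesssim ab.
$$

Thus $\|\Xi\|\lesssim ab$.

*Step 6: conclusion.* By (S9) and (S10), $\delta_n\ge ab\{\|h\|_2^2-o(1)\}$ for each fixed $\epsilon$. Hence

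$$
\liminf_{n\to\infty}n^{r+s}\delta_n\ge c_*^2\|h\|_2^2(2\epsilon)^{-(r+s)}.
$$

Neither $c_*$ nor $h$ depends on $\epsilon$. Letting $\epsilon\to0$ proves both claims. ∎

## References

Bairaktari, K., Wu, J. & Wu, Z. S. (2025). Kandinsky conformal prediction: beyond class- and covariate-conditional coverage. *Proc. ICML*.

Cattaneo, M. D., Jansson, M. & Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Economet. Theory* **34**.

Choi, S. (2026). Conformal Bayes under continuous label shift: sensitivity analysis and the limits of exact validity. arXiv:2609.27976.

Derumigny, A. & Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**.

Donald, S. G. & Newey, W. K. (1994). Series estimation of semilinear models. *J. Mult. Anal.* **50**.

Dupont, T. & Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**.

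Gibbs, I., Cherian, J. J. & Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Statist. Soc. B* **87**.

Ingster, Yu. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kim, H., Zhang, X., Zhao, J. & Tian, Q. (2024). ReTaSA: a nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410.

Lee, S., Ma, Y. & Zhao, J. (2025). Doubly flexible estimation under label shift. *J. Am. Statist. Assoc.* **120**.

Lei, L. & Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *J. R. Statist. Soc. B* **83**.

Li, M., Han, K. & Ma, Y. (2026). From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.

Liu, R.-R. & Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.

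Podkopaev, A. & Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. *Proc. UAI*.

Qiu, H., Dobriban, E. & Tchetgen Tchetgen, E. (2023). Prediction sets adaptive to unknown covariate shift. *J. R. Statist. Soc. B* **85**.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**.

Salem, R. & Zygmund, A. (1947). On lacunary trigonometric series. *Proc. Nat. Acad. Sci.* **33**.

Si, W., Park, S., Lee, I., Dobriban, E. & Bastani, O. (2024). PAC prediction sets under label shift. *Proc. ICLR*.

Tibshirani, R. J., Barber, R. F., Candès, E. J. & Ramdas, A. (2019). Conformal prediction under covariate shift. *Proc. NeurIPS*.

Yang, Y., Kuchibhotla, A. K. & Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *J. R. Statist. Soc. B* **86**.

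Yi, M., Tang, Y. & Wang, H. J. (2025). Distribution-free prediction sets for regression under target shift. arXiv:2510.10985.

Zhang, K., Schölkopf, B., Muandet, K. & Wang, Z. (2013). Domain adaptation under target and conditional shift. *Proc. ICML*.
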